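# Decomposability of the String Re-writing Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel on sentence pairs is often built by multiplying a kernel on the sources with a kernel on the targets. The k-gram bijective string re-writing kernel (kb-SRK) was designed to go beyond such products. In this paper, we ask how far it goes beyond *sums* of products of positive semidefinite kernels, with complex factors allowed. We call such sums decomposable. Over any alphabet of at least $2k$ characters, we prove that kb-SRK with wildcard penalty $\lambda$ is decomposable if and only if $\lambda^2\le 1/\xi_k$, where $\xi_k$ is the largest zero of the $k$-th Laguerre polynomial. For $\lambda=1$, we prove that the advantage of kb-SRK over the best decomposable kernel, measured by the squared radius–margin ratio, has supremum exactly $k!$ over all alphabets and training sets. For $\lambda=1$ and the family of all tasks that classify re-orderings of $k$ distinct words, kb-SRK has ratio at most $2^kk!$, while the best worst-case ratio of a single decomposable kernel is $(k!)^{3/2-o(1)}$.

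## 1 Introduction

Paraphrase identification and recognizing textual entailment both require classifying a pair of sentences. A basic design decision is whether the two sentences may be encoded separately.

The usual pairwise kernels encode them separately and multiply the resulting similarities. Bu, Li and Zhu (2012) took a different route. Their kernel kb-SRK counts shared re-writing rules such as "$x$ wrote $y$ → $y$ by $x$", in which wildcards link the source to the target. They pointed out that their two simpler kernels factor into a source part and a target part while kb-SRK does not, and kb-SRK was the most accurate of the three in their experiments.

However, a kernel that is not a product may still be a sum of products. In that case its feature vector is just the element-wise product of a source encoding and a target encoding. We therefore ask: *can kb-SRK be obtained by encoding the two sentences separately, and if not, how much does it gain over all kernels that can?*

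Let $k$ be the window size and $\lambda\in(0,1]$ the wildcard penalty. We allow complex encodings of any dimension. We measure gain by the ratio $R^2/\gamma^2$ of squared radius to squared margin, which controls the standard generalization bounds for SVM. There are three results.

1. For alphabets of at least $2k$ characters, separate encodings exist exactly when $\lambda^2\le 1/\xi_k$. Here $\xi_k\sim 4k$ is the largest zero of the $k$-th Laguerre polynomial (Theorem 1).
2. Let $\lambda=1$, the value used by Bu et al. One explicit decomposable kernel is within a factor $k!$ of kb-SRK on every training set, regardless of vocabulary size and sentence length. No smaller factor is valid for all alphabets, even if the decomposable kernel is chosen after seeing the labels (Theorem 2).
3. For $\lambda=1$ and large $k$, a gap of $(k!)^{1/2-o(1)}$ already appears on strings of $k$ distinct words, if one kernel has to serve all word re-ordering tasks (Theorem 3).

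## 2 Related Work

String kernels compare two strings through their common subsequences or substrings (Lodhi et al., 2002; Leslie et al., 2002). Bu et al. (2012) introduced string re-writing kernels, and Gleize and Grau (2015) enriched them with types. Kernels on general pairs are commonly formed by tensor products (Basilico and Hofmann, 2004; Ben-Hur and Noble, 2005) or Cartesian products (Kashima et al., 2009). Viljanen et al. (2022) expressed many pairwise kernels as linear combinations of Kronecker products for fast computation, without requiring each term to be a kernel. Element-wise products also appear in neural sentence-pair models (Conneau et al., 2017), and with complex entries in link prediction (Trouillon et al., 2016).

Decomposability is known in quantum information as separability (Werner, 1989). Huusari and Kadri (2021) used this connection to design and learn operator-valued kernels. We use the separability test of Peres (1996). The case $k=1$ of Theorem 1 follows from the known criterion for isotropic states (Horodecki and Horodecki, 1999). Our inclusion–exclusion weights are those of Shearer (1985) for the Lovász local lemma; see also Scott and Sokal (2005). A related phenomenon is the separability of Gibbs states at high temperature (Bakshi et al., 2024). To our knowledge, the threshold for $k\ge2$ and the margin comparisons below are new.

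Bounding margins by a spectral norm goes back to Forster (2002). The convolution estimate in Section 6.2 is of the kind used by Gowers (2008) for quasirandom groups, and the sum of cubed dimensions that appears there also occurs in Johnson (1994). Morwani et al. (2024) used irreducible representations to compute maximum margins of quadratic networks for group composition. Their results concern a fixed architecture and task, whereas Theorem 3 concerns all decomposable kernels and a family of tasks.

## 3 Decomposable Kernels on Re-writings

Let $\Sigma$ be a finite alphabet. A re-writing is a pair $z=(s,t)\in\Sigma^*\times\Sigma^*$. Kernels on re-writings are real-valued and positive semidefinite (PSD). We write $K\preceq L$ if $L-K$ is PSD, and $[P]$ for the indicator of a statement $P$.

We call $L$ *decomposable* if there are finitely or countably many functions $u_h,v_h:\Sigma^*\to\mathbb C$ such that

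$$L((s,t),(s',t'))=\sum_h u_h(s)\,v_h(t)\,\overline{u_h(s')\,v_h(t')}.\tag{1}$$

Equivalently, $L$ is a sum of products $A(s,s')B(t,t')$ of Hermitian PSD kernels. A feature map for $L$ is $\Phi(s,t)=(u_h(s)v_h(t))_h$, where we regard complex $\ell^2$ as a real Hilbert space.

**Example 1.** *The pairwise k-spectrum kernel (ps-SRK) and the pairwise k-wildcard kernel (pw-SRK) of Bu et al. are single products, and remain so when normalized. Hence they and their sums over window sizes are decomposable. So are all tensor product and Cartesian product kernels.*

The *partial transpose* of $L$ is $L^\Gamma((s,t),(s',t'))=L((s,t'),(s',t))$.

**Lemma 1** (Peres, 1996). *If $L$ is decomposable, then $L^\Gamma$ is PSD.*

*Proof.* $L^\Gamma$ has the form (1) with $v_h$ replaced by $\overline{v_h}$. ∎

A training set $T$ is a finite set of re-writings with responses in $\{\pm1\}$, both of which occur. Given a kernel $L$, let $R$ be the radius of the smallest ball containing the feature vectors of $T$. Let $\gamma$ be half the distance between the convex hulls of the two classes, which is the margin of the hard-margin SVM (Vapnik, 2000). We define

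$$\kappa(L,T)=R^2/\gamma^2,$$

with $\kappa=\infty$ if $\gamma=0$. Note that $\kappa\ge1$, and that rescaling $L$ does not change $\kappa$.

**Lemma 2.** *If $K\preceq L$, then both $R$ and $\gamma$ are at least as large for $L$ as for $K$. Hence $K\preceq L\preceq DK$ implies $\kappa(L,T)\le D\,\kappa(K,T)$.*

*Proof.* The relation $K\preceq L$ says that $\Phi_L(z)\mapsto\Phi_K(z)$ extends to a linear contraction. Such a map increases neither the radius nor the distance between convex hulls. For the second claim, apply the first to $K\preceq L$ for the margin and to $L\preceq DK$ for the radius. ∎

For a complex function on a finite set, let $\mathrm{Var}(u)=\mathbb E|u-\mathbb Eu|^2$ under the uniform distribution.

**Lemma 3.** *Suppose that the instances of $T$ form a product set $X\times Y$, and that $L$ is given by Eq. (1). With variances taken over $X$ and $Y$ respectively,*

$$\sum_h \mathrm{Var}(u_h)\,\mathrm{Var}(v_h)\le R^2 .$$

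*Proof.* By independence,
$$\mathrm{Var}(uv)=\mathbb E|u|^2\,\mathbb E|v|^2-|\mathbb Eu|^2|\mathbb Ev|^2\ge \mathrm{Var}(u)\mathrm{Var}(v).$$
Moreover $\sum_h\mathrm{Var}(u_hv_h)=\mathbb E\|\Phi-\mathbb E\Phi\|^2$. This is at most the mean squared distance to the center of the ball, and so at most $R^2$. ∎

## 4 kb-SRK as a Sum over Alignments

An *alignment* is a set $\tau\subseteq\{1,\dots,k\}^2$ of links $(i,j)$ in which each source position $i$ and each target position $j$ occurs at most once. A rule of kb-SRK consists of an alignment together with a character for every unlinked position. The linked positions hold the wildcards. The rule matches a pair of k-grams $(\alpha,\beta)$ if the unlinked positions carry the prescribed characters and $\alpha_i=\beta_j$ for every link $(i,j)$.

The feature of a rule on $(s,t)$ is $\lambda^{|\tau|}$ times the number of pairs of a k-gram occurrence in $s$ and a k-gram occurrence in $t$ that it matches. The kernel $K_k$ is the inner product of these features. We charge one factor $\lambda$ per aligned pair of wildcards, as in Algorithm 1 of Bu et al. (2012). Throughout, we put $x=\lambda^2$.

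Two k-gram pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ share at most one rule with a given alignment $\tau$. The indicator that they share one is

$$E_\tau=\prod_{(i,j)\in\tau}[\alpha_i=\beta_j][\alpha'_i=\beta'_j]\prod_{i\text{ unlinked}}[\alpha_i=\alpha'_i]\prod_{j\text{ unlinked}}[\beta_j=\beta'_j].\tag{2}$$

We extend $E_\tau$ to arbitrary strings by summing over all k-gram occurrences in each of the four strings. Each $E_\tau$ is PSD, since it is the inner product of the match counts of the rules with alignment $\tau$. We have

$$K_k=\sum_\tau x^{|\tau|}E_\tau .\tag{3}$$

The term $E_\emptyset$ is ps-SRK.

**Example 2.** *Let $a\ne b$ be characters. On the two re-writings $(a^k,b^k)$ and $(b^k,a^k)$, Eq. (3) gives the matrices*

$$K_k=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad K_k^\Gamma=\begin{pmatrix}1&k!\,x^k\\k!\,x^k&1\end{pmatrix}.$$

*By Lemma 1, $K_k$ is not decomposable when $k!\,x^k>1$.*

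This example also explains why we allow complex factors. Real factors in Eq. (1) force $L^\Gamma=L$, which fails for kb-SRK at every $\lambda>0$.

## 5 Threshold of Decomposability

We first construct a decomposable kernel for each alignment and expand kb-SRK in these kernels. We then show that, over a large enough alphabet, a negative coefficient in this expansion rules out every decomposition.

### 5.1 Product Features for One Alignment

Let $\zeta:\Sigma\to\mathbb C$ be a random function with independent values. Each value is $0$ with probability $1/2$, and is each of $\pm\sqrt2,\pm\sqrt{-2}$ with probability $1/8$. Then $\mathbb E|\zeta(a)|^2=1$ and $\mathbb E|\zeta(a)|^4=2$, while $\mathbb E\,\zeta(a)^p\,\overline{\zeta(a)}^{\,q}=0$ for distinct $p,q\le2$. It follows that

$$\mathbb E\,\zeta(a)\overline{\zeta(b)}\,\overline{\zeta(a')}\zeta(b')=[a=a'][b=b']+[a=b][a'=b'].\tag{4}$$

Indeed, both sides vanish unless the multisets $\{a,b'\}$ and $\{a',b\}$ agree. If they agree, both sides are $2$ when all four characters coincide, and $1$ otherwise.

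Algorithm 1 uses such functions to encode a source and a target separately.

> **Algorithm 1:** Drawing a product feature
>
> **Input:** alignment $\tau$
>
> **Output:** functions $u,v:\Sigma^*\to\mathbb C$
>
> 1. For each link $(i,j)\in\tau$, draw an independent copy of $\zeta$ and use it as both $\zeta_i$ and $\eta_j$.
> 2. For each unlinked source position $i$ and each unlinked target position $j$, draw further independent copies $\zeta_i$ and $\eta_j$.
> 3. Set $u(s)=\sum_{\alpha\in\text{k-grams}(s)}\prod_{i=1}^k\zeta_i(\alpha_i)$.
> 4. Set $v(t)=\sum_{\beta\in\text{k-grams}(t)}\prod_{j=1}^k\overline{\eta_j(\beta_j)}$.

**Lemma 4.** *For every alignment $\tau$, the kernel $P_\tau=\sum_{\nu\subseteq\tau}E_\nu$ is decomposable.*

*Proof.* We claim that $P_\tau=\mathbb E\,u(s)v(t)\overline{u(s')v(t')}$. Both sides are sums over four k-grams, so it suffices to check this on k-grams. There the expectation factors. An unlinked position contributes $[\alpha_i=\alpha_i']$ or $[\beta_j=\beta_j']$. By Eq. (4), a link contributes
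$$[\alpha_i=\alpha'_i][\beta_j=\beta'_j]+[\alpha_i=\beta_j][\alpha'_i=\beta'_j].$$
Multiply out, and let $\nu$ be the set of links at which the second summand is chosen. The resulting term is $E_\nu$, which proves the claim. The probability space is finite, so the expectation is a sum of the form (1). ∎

### 5.2 Expansion of the Kernel

There are $\binom jr^2r!$ alignments with $r$ links between $j$ source positions and $j$ target positions. Their signed generating function is

$$q_j(x)=\sum_{r=0}^j\binom jr^2r!\,(-x)^r .$$

**Lemma 5.** *For every $\lambda$,*

$$K_k=\sum_\tau x^{|\tau|}\,q_{k-|\tau|}(x)\,P_\tau.\tag{5}$$

*Proof.* An alignment $\omega\supseteq\tau$ is obtained by adding an alignment of the positions left unlinked by $\tau$. Hence $q_{k-|\tau|}(x)=\sum_{\omega\supseteq\tau}(-x)^{|\omega|-|\tau|}$. The coefficient of $E_\nu$ on the right of Eq. (5) is therefore
$$\sum_{\omega\supseteq\nu}x^{|\omega|}\sum_{\nu\subseteq\tau\subseteq\omega}(-1)^{|\omega|-|\tau|}.$$
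The inner sum vanishes unless $\omega=\nu$. So the coefficient is $x^{|\nu|}$, as in Eq. (3). ∎

For example,
$$K_2=(1-4x+2x^2)P_\emptyset+x(1-x)\sum_{|\tau|=1}P_\tau+x^2\sum_{|\tau|=2}P_\tau .$$

### 5.3 Obstruction

**Lemma 6.** *If $|\Sigma|\ge2k$ and $K_k^\Gamma$ is PSD, then $q_j(x)\ge0$ for all $1\le j\le k$.*

*Proof.* By Eq. (2), $E^\Gamma_\tau(z,z')=1$ for k-gram pairs $z,z'$ exactly when $z'$ is obtained from $z$ by exchanging the characters at the two ends of every link of $\tau$. Otherwise it is $0$.

Fix a k-gram pair $z_0$ whose $2k$ characters are distinct. Consider the $2j$ characters in its first $j$ source positions and first $j$ target positions. Let $W$ be the set of $(2j)!$ pairs obtained by permuting these characters among these positions. For $z\in W$, let $c(z)$ be the sign of the permutation.

Start from $z\in W$ and exchange along $\tau$. Since all characters are distinct, the result lies in $W$ exactly when $\tau\subseteq\{1,\dots,j\}^2$. In that case its sign is $(-1)^{|\tau|}c(z)$. Thus
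$$0\le\sum_{z,z'\in W}c(z)c(z')K^\Gamma_k(z,z')=(2j)!\sum_{\tau\subseteq\{1,\dots,j\}^2}(-x)^{|\tau|}=(2j)!\,q_j(x).\qquad∎$$

### 5.4 The Threshold

The $j$-th Laguerre polynomial is $\mathcal L_j(y)=\sum_{i=0}^j\binom ji(-y)^i/i!$. Its zeros are positive and simple, and they strictly interlace those of $\mathcal L_{j+1}$ (Szegő, 1975, Theorems 3.3.1 and 3.3.2). Its largest zero $\xi_j$ is thus increasing in $j$. It also satisfies $\xi_j\sim4j$ (Szegő, 1975, Theorem 6.32). Comparing coefficients gives the classical formula for the rook polynomial of a square board:

$$q_j(x)=j!\,(-x)^j\mathcal L_j(1/x)=\prod_{\mathcal L_j(\xi)=0}(1-\xi x).\tag{6}$$

**Theorem 1.** *If $\lambda^2\le1/\xi_k$, then $K_k$ is decomposable over every alphabet. If $\lambda^2>1/\xi_k$ and $|\Sigma|\ge2k$, then $K_k$ is not decomposable.*

*Proof.* If $x\le1/\xi_k$, every factor in Eq. (6) is nonnegative for every $j\le k$. Lemmas 4 and 5 then give a decomposition.

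If $x>1/\xi_k$, take the least $j\le k$ with $\xi_jx>1$. Since $\xi_1=1$ and $x\le1$, we have $j\ge2$. By interlacing, every other zero of $\mathcal L_j$ is smaller than $\xi_{j-1}\le1/x$. So one factor in Eq. (6) is negative and the others are positive, and $q_j(x)<0$. Lemmas 1 and 6 exclude a decomposition. ∎

| Window size $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\xi_k$ | 1 | 3.414 | 6.290 | 9.395 |
| Largest decomposable $\lambda$ | 1 | 0.541 | 0.399 | 0.326 |

Table 1: Thresholds (rounded) for the window sizes tested by Bu et al., when $|\Sigma|\ge2k$.

The coefficients in Eq. (5) sum to one, because their sum is the coefficient of $E_\emptyset$. Up to the threshold they therefore form a probability distribution. Drawing $\tau$ from it and running Algorithm 1 gives an unbiased random feature $u(s)v(t)$ for kb-SRK.

On smaller alphabets with at least two characters, the scale $\lambda^2=\Theta(1/k)$ is still the right one. Example 2 excludes $\lambda^2>(k!)^{-1/k}\sim e/k$.

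## 6 Advantage over Decomposable Kernels

We next measure what kb-SRK gains by not being decomposable. We consider two settings: a single arbitrary task, and the family of word re-ordering tasks.

### 6.1 Arbitrary Tasks

Define the *advantage* of kb-SRK as

$$A_k(\lambda)=\sup_{\Sigma,\,T}\ \inf_{L\text{ decomposable}}\ \frac{\kappa(L,T)}{\kappa(K_k,T)},$$

where $T$ ranges over training sets with $\kappa(K_k,T)<\infty$. The competitor $L$ may depend on $T$, including its labels.

For the upper bound we use only complete alignments. An alignment $\nu$ has $(k-|\nu|)!$ completions, so

$$M_k:=\sum_{|\tau|=k}P_\tau=\sum_\nu(k-|\nu|)!\,E_\nu .\tag{7}$$

This kernel is decomposable by Lemma 4. For instance, $M_2$ is the sum of ps-SRK and kb-SRK at $\lambda=1$. Put
$$C=\max(1,\,k!\,x^k),\qquad c=\min_{0\le j\le k}j!\,x^j .$$

**Lemma 7.** $K_k\preceq (x^k/c)\,M_k\preceq (C/c)\,K_k$.

*Proof.* With $j=k-|\nu|$, the coefficient of $E_\nu$ in the middle kernel is $x^{|\nu|}\cdot j!\,x^j/c$. The sequence $j!\,x^j$ is log-convex, so its maximum on $0\le j\le k$ is attained at an endpoint and equals $C$. The coefficient thus lies between $x^{|\nu|}$ and $(C/c)\,x^{|\nu|}$. Each $E_\nu$ is PSD, and the lemma follows. ∎

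For the lower bound we use a membership task. Let $d\ge2$, $\ell\ge k$ and $\Sigma=\{1,\dots,d^2\}$. The sources are the strings $a^k$ with $a\in\Sigma$. The targets are the strings
$$t_B=b_1^\ell\, b_2^\ell\cdots b_d^\ell,\qquad B=\{b_1<\dots<b_d\}\subseteq\Sigma .$$
The training set $T_{d,\ell}$ contains every pair $(a^k,t_B)$, labeled positive exactly when $a\in B$.

**Lemma 8.** *Let $H=q_k(-x)$. Then*
$$\limsup_{\ell\to\infty}\kappa(K_k,T_{d,\ell})\le\frac{4(d+H)}{k!\,x^k},$$
*while $\kappa(L,T_{d,\ell})\ge4d(1-1/d)^2$ for every $\ell$ and every decomposable $L$.*

*Proof.* We first treat kb-SRK, with feature map $\Phi$. The target $t_B$ contains $\ell-k+1$ occurrences of $b^k$ for each $b\in B$. Its remaining $(d-1)(k-1)$ k-grams are not constant and do not depend on $\ell$. Divide all feature vectors by $\ell-k+1$. As $\ell\to\infty$, the vector of $(a^k,t_B)$ then tends to $\sum_{b\in B}\Phi(a^k,b^k)$.

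By Eq. (2), the inner product of $\Phi(a^k,b^k)$ and $\Phi(a^k,b'^k)$ is $0$ if $b\ne b'$. It is $1$ if $b=b'\ne a$, and $H$ if $b=b'=a$. Hence $\limsup R^2\le d+H$.

Now take the unit vector with weight $1/\sqrt{k!}$ on each of the $k!$ rules that consist only of wildcards. Such a rule matches $(a^k,\beta)$ exactly when $\beta=a^k$. On the rescaled features, this vector therefore takes the value $\sqrt{k!\,x^k}\,[a\in B]$. So $\gamma^2\ge k!\,x^k/4$, which proves the first claim.

Next let $L$ be given by Eq. (1), and regard $u_h$ as a function of $a$ and $v_h$ as a function of $B$. Let $\mu_+$, $\mu_-$ and $\mu$ be the mean feature vectors of the positive instances, the negative instances and all instances. A fraction $1/d$ of the instances is positive, so
$$\|\mu_+-\mu\|=(1-1/d)\,\|\mu_+-\mu_-\|\ge2\gamma\,(1-1/d).\tag{8}$$

Let $U_h(B)$ be the average of $u_h$ over $B$. A uniform positive instance is obtained by choosing $B$ uniformly and then $a$ uniformly in $B$. Also $\mathbb EU_h=\mathbb Eu_h$. So the $h$-th coordinate of $\mu_+-\mu$ is
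$$\mathbb E_B\,(U_h(B)-\mathbb EU_h)(v_h(B)-\mathbb Ev_h).$$
The variance formula for sampling without replacement gives
$$\mathrm{Var}(U_h)=\frac{d^2-d}{d^2-1}\cdot\frac{\mathrm{Var}(u_h)}d\le\frac{\mathrm{Var}(u_h)}d .$$
By the Cauchy–Schwarz inequality and Lemma 3,
$$\|\mu_+-\mu\|^2\le\frac1d\sum_h\mathrm{Var}(u_h)\mathrm{Var}(v_h)\le \frac{R^2}d .$$
Together with Eq. (8), this proves the second claim. ∎

**Theorem 2.** *For every $k\ge1$ we have $A_k(1)=k!$. More generally, for every $\lambda\in(0,1]$,*
$$\max(1,\,k!\,\lambda^{2k})\ \le\ A_k(\lambda)\ \le\ e^{1/\lambda^2}\max(1,\,k!\,\lambda^{2k}).$$

*Proof.* Lemmas 2 and 7 give $A_k(\lambda)\le C/c$. Letting $\ell\to\infty$ and then $d\to\infty$ in Lemma 8 gives $A_k(\lambda)\ge k!\,x^k$. A training set of two distinct k-gram pairs has $\kappa(K_k,T)=1$, so also $A_k(\lambda)\ge1$. Thus $C\le A_k(\lambda)\le C/c$.

For $x=1$ we have $c=1$ and $C=k!$. In general $x^{-j}/j!\le e^{1/x}$, so $1/c\le e^{1/x}$. ∎

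At $\lambda=1$, Lemma 7 reads $K_k\preceq M_k\preceq k!\,K_k$. By Lemma 2 and Theorem 2, no constant smaller than $k!$ can be achieved in such a relation by decomposable kernels over all alphabets. Bu et al. obtained their best results with maximum window sizes two and four. For $K_2$ and $K_4$ the advantage is exactly $2$ and $24$.

The advantage at $\lambda=1$ stays bounded if only real factors are allowed. Write $M_k=\sum_h A_hB_h$ with Hermitian PSD factors. Since $M_k$ is real,
$$M_k+M_k^\Gamma=2\sum_h(\mathrm{Re}\,A_h)(\mathrm{Re}\,B_h),$$
which is a sum of products of real kernels. On k-gram pairs, $E_\nu^\Gamma$ is a symmetric permutation matrix and $E_\emptyset$ is the identity. Hence $E^\Gamma_\nu\preceq E_\emptyset\preceq K_k$, and summing over k-grams preserves these relations. The coefficients in Eq. (7) sum to $2^kk!$, and $M_k^\Gamma$ is PSD by Lemma 1. Therefore
$$K_k\preceq M_k+M_k^\Gamma\preceq(2^k+1)\,k!\,K_k .$$

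### 6.2 Word Re-ordering

The membership task uses long runs of repeated characters. We now turn to strings of length $k$ without repetition.

Fix $k\ge2$ distinct characters and identify their orderings with the elements of the symmetric group $G=S_k$. A pair $(s,t)\in G\times G$ performs the re-ordering $\sigma=s^{-1}t$, that is, $t(j)=s(\sigma(j))$. For a non-constant function $y:G\to\{\pm1\}$, let $T_y$ consist of all these pairs with labels $y(s^{-1}t)$. The task is to learn which re-orderings are acceptable.

We use standard facts about representations (Diaconis, 1988). The irreducible representations $\rho$ of $G$ can be taken real and orthogonal. Let $d_\rho$ and $\chi_\rho$ be their dimensions and characters. Then $\sum_\rho d_\rho\chi_\rho(g)=k!\,[g=1]$. For $u:G\to\mathbb C$, put $\hat u(\rho)=\mathbb E_g\,u(g)\rho(g)$. Parseval's identity gives
$$\mathrm{Var}(u)=\sum_{\rho\ne1}d_\rho\|\hat u(\rho)\|_F^2,\tag{9}$$
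where $\rho\neq1$ excludes the trivial representation and $\|\cdot\|_F$ is the Frobenius norm.

Let $J_k=\sum_\rho d_\rho^3$. There are at most $2^k$ irreducible representations and $\sum_\rho d_\rho^2=k!$. By Hölder's inequality and the bound $d_\rho\le\sqrt{k!}$,
$$2^{-k/2}(k!)^{3/2}\le J_k\le(k!)^{3/2}.$$

**Theorem 3.** *Let $k\ge2$ and $\lambda=1$.*

*(a) $\kappa(K_k,T_y)\le2^k\,k!$ for every $y$.*

*(b) For every decomposable $L$ there is a $y$ with $\kappa(L,T_y)\ge\frac2\pi(J_k-1)$.*

*(c) There is a decomposable $L$ with $\kappa(L,T_y)\le J_k+k!$ for every $y$.*

*Proof.* (a) The rules matching $(s,t)$ correspond to the subsets of the complete alignment $\{(\sigma(j),j)\}$. So $K_k(z,z)=2^k$ and $R^2\le2^k$. For each $\sigma$, give weight $y(\sigma)$ to the rule with this complete alignment. The weight vector has norm $\sqrt{k!}$ and outputs the label of every instance. Hence $\gamma^2\ge1/k!$.

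(b) All the sets $T_y$ have the same instances, and thus the same radius $R$. Let $\gamma$ be the least of their margins, which we may assume to be positive. Put $\mu(\sigma)=\mathbb E_s\,\Phi(s,s\sigma)$. Every real function $f$ on $G$ with mean zero satisfies
$$\|\mathbb E_\sigma f(\sigma)\mu(\sigma)\|\ge\gamma\,\mathbb E_\sigma|f(\sigma)|.\tag{10}$$
Indeed, if $f\neq0$, let $y=+1$ where $f>0$ and $y=-1$ elsewhere. The vector on the left is $\frac12\mathbb E|f|$ times the difference of two points, one in the convex hull of each class of $T_y$.

We apply Eq. (10) to the random function
$$f(\sigma)=\sum_{\rho\ne1}d_\rho\sum_{a,b}Z^\rho_{ab}\,\rho(\sigma)_{ab},$$
where the $Z^\rho_{ab}$ are independent standard real Gaussians. This function always has mean zero on $G$. For fixed $\sigma$, the value $f(\sigma)$ is a centered Gaussian with variance $\sum_{\rho\ne1}d_\rho^2\|\rho(\sigma)\|_F^2=J_k-1$. By Jensen's inequality,
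$$\mathbb E_Z\big(\mathbb E_\sigma|f(\sigma)|\big)^2\ge\tfrac2\pi(J_k-1).\tag{11}$$

The $h$-th coordinate of $\mu$ is $\mu_h(\sigma)=\mathbb E_s\,u_h(s)v_h(s\sigma)$. Its transform is
$$\hat\mu_h(\rho)=\mathbb E_{s,t}\,u_h(s)v_h(t)\,\rho(s)^{\mathsf T}\rho(t)=\hat u_h(\rho)^{\mathsf T}\hat v_h(\rho).$$
By submultiplicativity of the Frobenius norm and Eq. (9),
$$\begin{aligned}\mathbb E_Z\big|\mathbb E_\sigma f(\sigma)\mu_h(\sigma)\big|^2&=\sum_{\rho\ne1}d_\rho^2\,\|\hat\mu_h(\rho)\|_F^2\\&\le\sum_{\rho\ne1}\big(d_\rho\|\hat u_h(\rho)\|_F^2\big)\big(d_\rho\|\hat v_h(\rho)\|_F^2\big)\le\mathrm{Var}(u_h)\mathrm{Var}(v_h).\end{aligned}$$
Sum over $h$ and apply Lemma 3. This shows that the square of the left side of Eq. (10) has expectation at most $R^2$. With Eq. (11) we obtain $\frac2\pi(J_k-1)\gamma^2\le R^2$.

(c) Fix $\rho$ and draw $\zeta$ as in Section 5.1, now on the index set $\{1,\dots,d_\rho\}$. For indices $a,b$ put
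$$u_a(s)=\sum_i\zeta(i)\rho(s)_{ia},\qquad v_b(t)=\sum_i\overline{\zeta(i)}\rho(t)_{ib},$$
and let both functions vanish on strings outside $G$. Write $\sigma=s^{-1}t$ and $\sigma'=s'^{-1}t'$. By Eq. (4),
$$\mathbb E\,u_a(s)v_b(t)\overline{u_a(s')v_b(t')}=\rho(s^{-1}s')_{aa}\,\rho(t^{-1}t')_{bb}+\rho(\sigma)_{ab}\,\rho(\sigma')_{ab}.$$
Sum over $a$ and $b$, and then over all $\rho$ with weights $d_\rho/k!$. We obtain the decomposable kernel
$$L=\sum_\rho\frac{d_\rho}{k!}\,\chi_\rho(s^{-1}s')\,\chi_\rho(t^{-1}t')+[\sigma=\sigma'].$$
Its diagonal entries equal $J_k/k!+1$, which bounds $R^2$. The sum over $\rho$ is PSD, so $L\succeq[\sigma=\sigma']$. For the latter kernel, the weight vector $y$ shows that the margin on $T_y$ is at least $1/\sqrt{k!}$. By Lemma 2 the same holds for $L$. ∎

Parts (b) and (c) determine the best worst-case ratio of a decomposable kernel within a factor $\pi/2+o(1)$. That ratio is $(k!)^{3/2-o(1)}$, against at most $(k!)^{1+o(1)}$ for kb-SRK. Because of the factor $2^k$ in part (a), this comparison gives a separation only for large $k$.

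## 7 Conclusion

In this paper, we have compared kb-SRK with all kernels obtained from an element-wise product of separate source and target encodings. Over alphabets of at least $2k$ characters, kb-SRK is itself such a kernel exactly when $\lambda^2\le1/\xi_k$. At $\lambda=1$, its advantage in squared radius–margin ratio has supremum exactly $k!$. What aligned wildcards can add to the best such kernel is therefore bounded by a function of the window size alone.

The separating tasks are synthetic, and the bounds concern margins, so they do not predict accuracy on a particular corpus. We leave open the exact decomposable range for $2\le|\Sigma|<2k$, and the exact value of $A_k(\lambda)$ for $1/\xi_k<\lambda^2<1$.
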